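# Distributed Optimization with Partially Upgraded Nodes and Finite-Time Quantized Averaging: Exact Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks are rarely reprogrammed all at once, yet accelerated distributed algorithms are designed to run on every node. We ask how fast a directed network can converge when only $r$ of its $n$ nodes are upgraded. The other nodes keep running gradient descent or Nesterov's method with finite-time quantized averaging. We determine the optimal linear rate exactly, for every $n$, $r$ and condition number $\kappa$. An explicit algorithm attains it up to a residual of order $\Delta^2$, where $\Delta$ is the quantization level, and a matching lower bound covers all nonlinear and randomized upgrades. One upgraded node makes a gradient-descent network of any size converge with factor at most $1-\sqrt{2\kappa-1}/\kappa$. For large $\kappa$, this is faster in the worst case than installing standard Nesterov momentum on every node. Upgrading two thirds of a gradient-descent network, or one half of a Nesterov network, gives the best rate of any first-order method, and no smaller fractions do so for all $\kappa$.

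## I. Introduction

In sensor networks, vehicle fleets and computing clusters, many devices minimize a sum of private costs over one-way links of limited bandwidth. Finite-time quantized average consensus (FTQAC) suits such networks because it gives all nodes the same quantized average on any strongly connected digraph. Rikos et al. [2] placed a local gradient step before each FTQAC run, which yields the algorithm QAGD. Wu et al. [1] added Nesterov momentum at every node. Their algorithm, QANM, reduces the objective gap with factor $1-\kappa^{-1/2}$ per iteration, down to a residual $\mathcal O(\kappa Lp\Delta^2)$ for $L$-smooth costs in dimension $p$.

QAGD and QANM differ only in the vector that a node hands to FTQAC. Nodes running different update rules can therefore share one network. This matters when most devices are inaccessible or belong to another operator. Accelerating such a network from a few nodes raises two difficulties.

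The first is influence, since a node has weight only $1/n$ in the average. Work on adversarial learning shows how to overcome this. One participant can move an average anywhere by scaling its input [4], and it can recover and cancel the earlier contributions of the others [5]. Those works use this power to corrupt or dominate the result.

The second is timing. An upgraded node must commit to its input before it learns the current gradients of the other nodes. These gradients enter the next iterate with a step size that it cannot change. For methods whose gradients are all delayed, the optimal order of complexity is known [6], [7], and algorithms with dynamics in the feedback loop can be synthesized numerically [8]. Without any timing constraint, the optimal factor is $(1-\kappa^{-1/2})^2$. It is attained by the triple momentum method [9], and the matching lower bound is due to Drori and Taylor [10].

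To our knowledge, no earlier work treats a network in which some gradient steps are prescribed and the others are free. This leads to our question: *how many nodes must be upgraded to accelerate the network, and what is the best rate that a given number of them can achieve?*

**Main Contributions.** Let $\theta=1-r/n$ be the fraction of unmodified nodes, and let $\beta$ be their momentum coefficient. We prove that the optimal factor for the objective gap is

$$
\sigma=\max\left\{\Big(1-\frac1{\sqrt\kappa}\Big)^2,\ \ 1-\sqrt{\frac{1+(1+\beta)\,\theta\,(1-1/\kappa)}{1+\theta(\kappa-1)}}\right\}. \tag{1}
$$

- We introduce Quantized Averaged Steering (QAS), which runs on the upgraded nodes only. It attains the factor $\sigma$ with a residual of the same order as that of QANM (Theorem 1).
- We prove that no upgrade attains a smaller factor (Theorem 2). If a constant fraction of the nodes run QAGD, the order of the residual is also optimal (Proposition 2).
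- We find the exact fraction of upgraded nodes beyond which the unmodified nodes cause no loss of rate (Corollary 1).

Our upper bound combines the weighted off-by-one inequality of [12] with a lossless filter in the normalized form of [14]. The filter was designed by analytic interpolation, an approach used for quadratic costs in [13], but the proof is a direct verification. As in [1], quantization errors are controlled through the square root of a Lyapunov function. Our lower bound modifies the hard function of [10] so that consecutive gradients overlap, and handles randomization by a random rotation as in [15].

## II. Notation and Background

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity, and $x^{[k]}$ for the value of $x$ at iteration $k$. A vector in $\mathbb R^{2p}$ is a pair $y=(y_1,y_2)$ of vectors in $\mathbb R^p$, and matrices with two columns act on it blockwise. Every convex $1$-smooth function $H$ satisfies [3, Theorem 2.1.5]

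$$
H(y')\ge H(y)+\langle\nabla H(y),y'-y\rangle+\tfrac12\|\nabla H(y')-\nabla H(y)\|^2. \tag{2}
$$

The Moreau envelope of a convex $\psi:\mathbb R^p\to\mathbb R$ is $\Phi(x)=\min_w\{\psi(w)+\frac12\|x-w\|^2\}$. It is convex and $1$-smooth. The minimizer $w$ is characterized by $x-w\in\partial\psi(w)$, and $\nabla\Phi(x)=x-w$.

### A. Graph-Theoretic Notions

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. It is strongly connected if each node reaches each other node along a directed path. Its diameter is the largest length of a shortest such path.

### B. Quantizers and Quantized Averaging

The quantizer is $q_\Delta(z)=\Delta\lfloor z/\Delta\rfloor$, applied entrywise. We use the following properties of FTQAC [1, Algorithm 2, Proposition 1 and Lemma 1].

Suppose the nodes of a strongly connected digraph know a bound on its diameter and hold inputs $z_i\in\mathbb R^p$. A run of FTQAC depends only on the values $q_\Delta(z_i)$ and on independent random routing choices. It terminates almost surely, and all nodes obtain the same vector $x\in\Delta\mathbb Z^p$, with

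$$
x=\frac1n\sum_i z_i+\lambda,\qquad \|\lambda\|\le2\sqrt p\,\Delta. \tag{3}
$$

## III. Problem Formulation

Node $v_i$ holds a cost $f_i:\mathbb R^p\to\mathbb R$, and the network seeks the minimizer $x^*$ of $f=\frac1n\sum_if_i$. The nodes are split into a set $\mathcal U$ of $r$ *upgraded* nodes and a set $\mathcal L$ of $n-r$ *legacy* nodes, with $1\le r<n$. Let $F_{\mathcal U}$ and $F_{\mathcal L}$ be the average costs of the two sets, so that $f=\theta F_{\mathcal L}+(1-\theta)F_{\mathcal U}$.

All nodes start from $x^{[0]}=x^{[-1]}=0$. In iteration $k$, a legacy node computes

$$
s^{[k]}=x^{[k]}+\beta\big(x^{[k]}-x^{[k-1]}\big),\qquad z_i^{[k+1]}=s^{[k]}-\tfrac1L\nabla f_i\big(s^{[k]}\big). \tag{4}
$$

One network-wide FTQAC run on the inputs $z_i^{[k+1]}$ then produces $x^{[k+1]}$.

The upgraded nodes follow an *upgrade rule*:

- In each iteration they simultaneously choose one point each and evaluate their own costs and gradients there. They then choose their inputs $z_i^{[k+1]}$ and execute FTQAC unchanged.
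- Their choices are arbitrary measurable functions of shared random bits, of all evaluations made so far in $\mathcal U$, and of everything transmitted anywhere in earlier FTQAC runs.

Our goal is the rule for which $f(x^{[k]})-f(x^*)$ decays fastest in the worst case.

### Operational Assumptions

**Assumption 1.** *The digraph $\mathcal G$ and the subgraph induced by $\mathcal U$ are strongly connected. The nodes of each know $\Delta$ and a bound on its diameter. The upgraded nodes know $\theta$, $\beta$, $\mu$ and $L$.*

**Assumption 2.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. With $\tau=\kappa^{-1/2}$, the legacy momentum satisfies $0\le\beta\le(1-\tau)/(1+\tau)$.*

The condition on $\mathcal U$ lets the upgraded nodes average among themselves, and it is vacuous for $r=1$. The two ends of the range of $\beta$ correspond to QAGD and QANM.

## IV. Distributed Optimization with Quantized Communication and Partial Upgrades

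### A. Steering the Legacy Nodes

Set $\phi=1-1/\kappa$ and $a=(1+\beta)\phi$. Then (1) reads $\sigma=1-\gamma$, where

$$
\gamma=\min\{2\tau-\tau^2,\ \gamma_\theta\},\qquad \gamma_\theta=\sqrt{\frac{1+a\theta}{1+\theta(\kappa-1)}}.
$$

Let $\rho=\sqrt\sigma$, and note that $\rho\ge1-\tau$. Define the diagonal $2\times2$ matrices

$$
K=\operatorname{diag}(\kappa,1),\qquad N=\tfrac12\big(\gamma^2K-(1+\sigma)I\big),\qquad S=(\sigma I-N^2)^{1/2},
$$

and the row vectors

$$
P_{\mathcal L}=(1,\ \xi),\qquad P_{\mathcal U}=\Big(1,\ -\frac{\theta\xi}{1-\theta}\Big),\qquad\text{where }\ \xi=\sqrt{\frac{\gamma^2\kappa-1-a}{1-\gamma^2}}. \tag{5}
$$

Lemma 1 below shows that the square roots are real.

---

**Algorithm 1. QAS: Quantized Averaged Steering**

**Input.** A network satisfying Assumptions 1 and 2, whose legacy nodes execute (4).

**Initialization.** Each upgraded node sets $w^{[-1]}=t^{[-1]}=c^{[0]}=0\in\mathbb R^{2p}$.

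**Iteration.** For $k=0,1,\dots$, each upgraded node $v_i$ does the following.

1. It updates its filter:
$$
u^{[k]}=Nt^{[k-1]}+Sc^{[k]},\qquad c^{[k+1]}=St^{[k-1]}-Nc^{[k]},\qquad y^{[k]}=\sigma w^{[k-1]}+u^{[k]}. \tag{6}
$$

2. It computes $P_{\mathcal U}y^{[k]}-\frac1L\nabla f_i(P_{\mathcal U}y^{[k]})$ and averages this vector over $\mathcal U$ by FTQAC. No averaging is needed if $r=1$. With $\bar z^{[k]}$ the result, it sets $g_{\mathcal U}^{[k]}=P_{\mathcal U}y^{[k]}-\bar z^{[k]}/\phi$.

3. It computes the targets
$$
\begin{aligned}
\hat s^{[k+1]}&=P_{\mathcal L}\Big(\sigma y^{[k]}+Nu^{[k]}+Sc^{[k+1]}-(1-\theta)(\gamma^2K-I)P_{\mathcal U}^\top g_{\mathcal U}^{[k]}\Big),\\
\hat x^{[k+1]}&=\big(\hat s^{[k+1]}+\beta x^{[k]}\big)/(1+\beta).
\end{aligned}
$$

4. It joins the network-wide FTQAC run with input $z_i^{[k+1]}=(\hat x^{[k+1]}-\theta\phi s^{[k]})/(1-\theta)$. After obtaining $x^{[k+1]}$, it sets $g_{\mathcal L}^{[k]}=(\hat x^{[k+1]}-x^{[k+1]})/(\theta\phi)$.

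5. It sets $d^{[k]}=\theta P_{\mathcal L}^\top g_{\mathcal L}^{[k]}+(1-\theta)P_{\mathcal U}^\top g_{\mathcal U}^{[k]}$ and
$$
w^{[k]}=y^{[k]}-d^{[k]},\qquad t^{[k]}=u^{[k]}-2d^{[k]}. \tag{7}
$$

**Output.** Every node, upgraded or not, holds the same estimate $x^{[k]}$.

---

The upgraded nodes aim the average at $\hat x^{[k+1]}$. The amount by which it misses reveals the average legacy gradient. This gradient has already moved the iterate, so the filter must be one that would have asked for exactly that move. The parameter $\xi$ arranges this by separating the points at which the two groups evaluate their gradients. Because FTQAC gives exact agreement, all upgraded nodes hold identical filter states.

**Remark 1 (Cost).** Each node evaluates one gradient per iteration, and the filter needs $\mathcal O(p)$ memory. For $r=1$, QAS uses the same number of FTQAC runs as QAGD. For $r\ge2$, it adds one run per iteration inside $\mathcal U$. The inputs in Step 4 are scaled by $n/r$, which increases their range.

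### B. Convergence of Algorithm 1 (QAS)

For $j\in\{\mathcal L,\mathcal U\}$, the function $h_j=(F_j-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth. Define

$$
H(y)=\theta h_{\mathcal L}(P_{\mathcal L}y)+(1-\theta)h_{\mathcal U}(P_{\mathcal U}y),
$$

so that $f(x)=\frac\mu2\|x\|^2+(L-\mu)H(x,0)$.

We first show that the network simulates a first-order method on $H$ (Lemma 1 and Proposition 1). We then find the equilibrium of that method and prove contraction toward it (Lemmas 2 and 3).

**Lemma 1.** *We have $0<\xi^2\le\min\{2,(1-\theta)/\theta\}$, $\ 1-\rho\ge\tau/2$, and $N^2\preceq\sigma I$. The function $H$ is convex and $1$-smooth, and*

$$
(\sigma I+N)^2+S^2=\sigma\gamma^2K. \tag{8}
$$

**Proof.** See Appendix A. ∎

**Proposition 1 (Exact steering).** *For all $k\ge0$ we have $s^{[k]}=P_{\mathcal L}y^{[k]}$ and*

$$
d^{[k]}=\nabla H(y^{[k]})+\eta^{[k]},\qquad \|\eta^{[k]}\|\le\bar\eta:=6\sqrt p\,\Delta/\phi.
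$$

**Proof.** See Appendix B. ∎

We measure the initial error by $R=\|x^*\|+\|\nabla F_{\mathcal U}(x^*)\|/L$. Put $y^*=(x^*,0)$, $\ d^*=\nabla H(y^*)$, and

$$
w^*=-Kd^*,\qquad u^*=(I-\gamma K)d^*,\qquad t^*=-(I+\gamma K)d^*,\qquad c^*=-\tfrac2\gamma Sd^*.
$$

**Lemma 2.** *The starred vectors form a constant solution of (6) and (7). Moreover, $\|u^*\|\le\sqrt2R/\phi$ and $\|c^*\|\le2\sqrt2R/\phi$.*

**Proof.** See Appendix C. ∎

A tilde denotes deviation from this solution, as in $\tilde y^{[k]}=y^{[k]}-y^*$. By linearity, the deviations also satisfy (6) and (7). The function $\tilde H(y)=H(y^*+y)-H(y^*)-\langle d^*,y\rangle$ is convex and $1$-smooth, with minimum value $0$ at the origin. Define

$$
g^{[k]}=\nabla\tilde H(\tilde y^{[k]}),\qquad V_k=\tilde H(\tilde y^{[k]})-\tfrac12\|g^{[k]}\|^2,\qquad W_k=\big(4V_k+\|\tilde t^{[k]}\|^2+\|\tilde c^{[k+1]}\|^2\big)^{1/2}.
$$

Inequality (2) gives $V_k\ge0$.

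**Lemma 3.** *For every $k\ge1$, we have $W_k\le\rho W_{k-1}+4\bar\eta$ and $\|\tilde u^{[k]}\|\le\rho W_{k-1}$.*

**Proof.** See Appendix D. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, the iterates of QAS satisfy, for all $k\ge0$,*

$$
f(x^{[k]})-f(x^*)\le\frac{CL}{(1-1/\kappa)^2}\Big(\sigma^kR^2+\kappa p\Delta^2\Big). \tag{9}
$$

**Proof.** See Appendix E. ∎

### C. Optimality of Algorithm 1 (QAS)

One family of hard functions covers both branches of (1). Set

$$
(\omega,m,A)=\begin{cases}\big(2,\ \frac1{\theta(\kappa-1)},\ a\theta\big)&\text{if }\gamma=\gamma_\theta,\\[2pt] \big(1,\ \frac1{\kappa-1},\ 0\big)&\text{otherwise.}\end{cases}
$$

In both cases $(1-\rho^\omega)^2(1+m)=(1+A)m$. Fix $\varrho\in(0,\rho)$ and an integer $J\ge1$, and put

$$
b=\frac m{1-\varrho^\omega},\qquad \delta=\frac{\varrho^J}2\Big((1+m)(1-\varrho^\omega)-(1+A)b\Big).
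$$

Since $\varrho<\rho$, we have $\delta>0$. Let $e_0,\dots,e_{J-1}\in\mathbb R^p$ be orthonormal, and let $e_l=0$ for $l\ge J$. Define

$$
\bar x=-\sum_{l\ge0}\varrho^le_l,\qquad \pi_j=m\sum_{l<j}\varrho^le_l+b\sum_{j\le l<j+\omega}\varrho^le_l\quad(0\le j\le J).
$$

Put $\bar w=(1+m)\bar x$, $\ \Gamma=\max_j\|\pi_j\|$ and $B=2\Gamma+3\|\bar w\|$. For $0\le k\le J$, let $\Phi_k$ be the Moreau envelope of

$$
\psi_k(w)=\max\Big\{\max_{j\le k}\langle\pi_j,w-\bar w\rangle,\ \ 2\Gamma\big(\|w\|-\|\bar w\|\big)\Big\}.
$$

The numbers $\langle\pi_j,\bar w\rangle$, $\Gamma$ and $\|\bar w\|$ do not depend on the choice of the $e_l$. Hence $\Phi_k$ depends only on the vectors $e_l$ with $l<k+\omega$.

For $\omega=1$, this is essentially the chain of [10]. For $\omega=2$, each $\pi_j$ has two large coordinates. The legacy step moves along the newer one, but by too little to expose the next vector of the chain ahead of time.

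**Lemma 4.** *We have $\nabla\Phi_J(\bar x)=-m\bar x$. For $0\le k<J$ and $x\in\mathbb R^p$, the following hold.*

*(i) $\|\nabla\Phi_k(x)\|\le2\Gamma$, and $\nabla\Phi_k(x)=\nu x+(1-\nu)\pi$ for some $\nu\in[0,1]$ and $\pi\in\operatorname{conv}\{0,\pi_0,\dots,\pi_k\}$.*

*(ii) The functions $\Phi_J$ and $\Phi_k$ have the same value and gradient at $x$ if either $\|x\|\ge B$, or*

$$
\langle x,e_k\rangle\ge-Ab\varrho^k-\delta\quad\text{and}\quad|\langle x,e_l\rangle|\le\delta\ \text{ for all }l>k. \tag{10}
$$

**Proof.** See Appendix F. ∎

**Theorem 2.** *Fix $n,r,\kappa,\beta$ and a horizon $T\ge1$. There exist $p_0$ and $R_0$ with the following property. For every $p\ge p_0$, every $\bar R\ge R_0\sqrt p\,\Delta$ and every upgrade rule, there are costs satisfying Assumption 2, with $\|x^*\|=\bar R$ and $R\le2\bar R$, such that with probability at least $1/2$,*

$$
f(x^{[T]})-f(x^*)\ge\frac\mu8\,\sigma^{T+1}\bar R^2.
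$$

**Proof.** See Appendix G. ∎

**Proposition 2 (Unavoidable residual).** *Let $\beta=0$ and $\kappa\ge3$. In every dimension $p$ there are two instances such that, for every upgrade rule and every $k$, at least one of them has*

$$
\mathbb E\big[f(x^{[k]})-f(x^*)\big]\ge\theta^2\kappa Lp\Delta^2/288.
$$

**Proof.** See Appendix H. ∎

**Corollary 1 (How many nodes to upgrade).** *For every $n$ and every $r\ge1$, we have $\sigma\le1-\sqrt{2\kappa-1}/\kappa$. Moreover, $\sigma$ equals the triple momentum factor $(1-\tau)^2$ if and only if*

$$
\frac rn\ge\frac2{3+2\tau-\tau^2}\quad\text{(legacy QAGD)},\qquad\qquad \frac rn\ge\frac1{2+2\tau-\tau^2}\quad\text{(legacy QANM)}.
$$

*These thresholds increase to $2/3$ and $1/2$, respectively, as $\kappa\to\infty$.*

**Proof.** See Appendix A. ∎

**Remark 2 (Interpretation of Theorems 1 and 2).** No upgrade rule satisfies a bound of the form (9) with a factor $\sigma'<\sigma$, even if $C$ may depend on $n$ and $\kappa$. To see this, take $T$ large in Theorem 2, and then take $\bar R$ large. Thus (1) is the exact dimension-independent minimax factor. The prefactors in the two theorems do not match, and the lower bound does not address a fixed small dimension.

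**Remark 3 (Acceleration by one node).** For large $\kappa$ and $n$, the optimal factor is approximately $1-\sqrt{2/\kappa}$ with one upgraded node among QAGD nodes, and $1-\sqrt{3/\kappa}$ with one among QANM nodes. With enough upgraded nodes it is approximately $1-\sqrt{4/\kappa}$. The first upgrade in a QAGD network therefore improves the condition-number dependence from $\kappa$ to $\sqrt\kappa$. All later upgrades together gain only a further factor $\sqrt2$.

**Remark 4 (Comparison with Current Literature).** For every $\kappa>1$, the factor obtained with one upgraded node is smaller than the factor $1-\kappa^{-1/2}$ proved in [1] with momentum on all nodes. For large $\kappa$, this is not due to slack in that analysis. Without quantization, QANM is Nesterov's method with its standard parameters. Pokutta and Stellato [11, Theorem 4.1 and Corollaries 4.3–4.4] show that its exact worst-case factor is $1-\frac43\kappa^{-1/2}+o(\kappa^{-1/2})$, and $\sqrt2>\frac43$.

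The quantity $1-\sqrt{2\kappa-1}/\kappa$ appeared in [16] as an upper bound for a retuned centralized Nesterov method. Here it is the limit, as $n\to\infty$, of the optimal factor for one node among QAGD nodes. That acceleration is compatible with a residual of the order in (9) was already known when the whole algorithm can be redesigned [1], [17].

## V. Application: Upgrading a Sensor Fusion Network

The sensor fusion model of [1] has $n=20$ nodes whose local curvatures lie in $[1/16,5]$, so $\kappa=80$. The table evaluates (1) for these parameters. Its entries are worst-case factors over the class in Assumption 2, not simulation results.

| Upgraded nodes $r$ | Legacy QAGD | Legacy QANM |
|---|---|---|
| 1 | 0.840 | 0.812 |
| 5 | 0.830 | 0.803 |
| 10 | 0.808 | 0.789 |
| 13 or more | 0.789 | 0.789 |

For comparison, gradient descent with step $1/L$ has factor $(1-1/\kappa)^2\approx0.975$, and the guarantee of [1] for QANM on all twenty nodes is $0.888$. The optimal first-order factor $0.789$ requires exactly thirteen upgrades in a QAGD network and ten in a QANM network.

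## VI. Conclusions and Future Directions

We determined the best linear rate of a quantized-averaging network in which only some nodes can be reprogrammed, and we gave an algorithm that attains it. One node suffices for acceleration, and a fixed fraction of the nodes suffices for the optimal first-order rate.

Two questions remain open. The first is the optimal rate when several upgraded nodes cannot communicate except through the network-wide average. Theorem 2 still applies there, but Step 2 of QAS is unavailable. The second is the optimal residual when the legacy nodes use momentum, since their look-ahead points then leave the lattice used in Proposition 2.

## Appendix A: Proofs of Lemma 1 and Corollary 1

For any $\chi\ge0$, rearranging the definition of $\gamma_\theta$ gives

$$
\chi\le\gamma_\theta\iff\theta(\chi^2\kappa-1-a)\le(1-\theta)(1-\chi^2), \tag{11}
$$

and equality holds on one side exactly when it holds on the other. Write $\gamma_0=2\tau-\tau^2<1$. As $\beta$ runs through its range, $a$ increases from $1-\tau^2$ to $2(1-\tau)$. Since $\gamma_0^2\kappa-1=(1-\tau)(3-\tau)$, we obtain

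$$
(1-\tau)^2\le\gamma_0^2\kappa-1-a\le2(1-\tau)^2. \tag{12}
$$

The left inequality is an equality for QANM, and the right one for QAGD.

*Lemma 1.* If $\gamma=\gamma_\theta$, then (11) gives $\xi^2=(1-\theta)/\theta$. If $\gamma=\gamma_0$, then (11) and (12) give $0<\xi^2\le(1-\theta)/\theta$. In both cases the numerator of $\xi^2$ is at most $2(1-\tau)^2$, and its denominator is at least $1-\gamma\ge(1-\tau)^2$. Hence $\xi^2\le2$. Positivity of the numerator gives $\gamma>\tau$, so $1-\rho=\gamma/(1+\rho)\ge\tau/2$.

The condition $N^2\preceq\sigma I$ is equivalent to $(1-\rho)^2I\preceq\gamma^2K\preceq(1+\rho)^2I$. Since $\gamma=(1-\rho)(1+\rho)$, the left inequality follows from $K\succeq I$, and the right one from $1-\rho\le\tau$. Next,

$$
(\sigma I+N)^2+S^2=\sigma\big((1+\sigma)I+2N\big)=\sigma\gamma^2K.
$$

Finally,

$$
\theta\|P_{\mathcal L}y\|^2+(1-\theta)\|P_{\mathcal U}y\|^2=\|y_1\|^2+\frac{\theta\xi^2}{1-\theta}\|y_2\|^2\le\|y\|^2.
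$$

Adding the quadratic upper bounds for $h_{\mathcal L}$ and $h_{\mathcal U}$ shows that the convex function $H$ is $1$-smooth.

*Corollary 1.* The ratio $(1+\phi\theta)/(1+\theta(\kappa-1))$ decreases in $\theta$, because $\phi<\kappa-1$. Since $a\ge\phi$, we get $\gamma_\theta^2\ge(1+\phi)/\kappa=\tau^2(2-\tau^2)$. Also $\gamma_0^2-\tau^2(2-\tau^2)=2\tau^2(1-\tau)^2\ge0$. This proves the first claim.

For the second, use (11) with $\chi=\gamma_0$, the identity $1-\gamma_0^2=(1-\tau)^2(1+\gamma_0)$, and the equality cases of (12). The condition $\gamma_0\le\gamma_\theta$ becomes $2\theta\le(1-\theta)(1+\gamma_0)$ for QAGD and $\theta\le(1-\theta)(1+\gamma_0)$ for QANM. Solving for $1-\theta=r/n$ gives the thresholds.

## Appendix B: Proof of Proposition 1

We have $s^{[0]}=0=P_{\mathcal L}y^{[0]}$. By (6), (7) and $\sigma I+2N=\gamma^2K-I$,

$$
y^{[k+1]}=\sigma y^{[k]}+Nu^{[k]}+Sc^{[k+1]}-(\gamma^2K-I)d^{[k]}.
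$$

The choice of $\xi$ in (5) gives

$$
P_{\mathcal L}(\gamma^2K-I)P_{\mathcal L}^\top=\gamma^2\kappa-1-\xi^2(1-\gamma^2)=a.
$$

Hence $P_{\mathcal L}y^{[k+1]}=\hat s^{[k+1]}-a\theta g_{\mathcal L}^{[k]}$. On the other hand, Steps 3 and 4 give

$$
s^{[k+1]}=(1+\beta)\big(\hat x^{[k+1]}-\theta\phi g_{\mathcal L}^{[k]}\big)-\beta x^{[k]}=\hat s^{[k+1]}-a\theta g_{\mathcal L}^{[k]}.
$$

This proves the first claim.

Next, $x-\frac1L\nabla F_j(x)=\phi(x-\nabla h_j(x))$ for $j\in\{\mathcal L,\mathcal U\}$. Let $\lambda$ and $\lambda'$ be the errors (3) of the averages in Steps 4 and 2. Then $x^{[k+1]}=\hat x^{[k+1]}-\theta\phi\nabla h_{\mathcal L}(s^{[k]})+\lambda$, and

$$
g_{\mathcal L}^{[k]}=\nabla h_{\mathcal L}(P_{\mathcal L}y^{[k]})-\frac{\lambda}{\theta\phi},\qquad g_{\mathcal U}^{[k]}=\nabla h_{\mathcal U}(P_{\mathcal U}y^{[k]})-\frac{\lambda'}\phi.
$$

Thus $\eta^{[k]}=-\big(P_{\mathcal L}^\top\lambda+(1-\theta)P_{\mathcal U}^\top\lambda'\big)/\phi$. Lemma 1 gives $\|P_{\mathcal L}\|^2\le3$ and $(1-\theta)^2\|P_{\mathcal U}\|^2=(1-\theta)^2+\theta^2\xi^2\le1$. Therefore $\|\eta^{[k]}\|\le2(1+\sqrt3)\sqrt p\,\Delta/\phi\le\bar\eta$.

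## Appendix C: Proof of Lemma 2

Using $\nabla f(x^*)=0$ and $\theta(\nabla F_{\mathcal L}-\nabla F_{\mathcal U})=\nabla f-\nabla F_{\mathcal U}$, we find

$$
d^*=\Big(-\frac{x^*}{\kappa-1},\ -\frac{\xi\,\nabla F_{\mathcal U}(x^*)}{L\phi}\Big).
$$

Hence $y^*=(I-K)d^*$ and $\|Kd^*\|\le\sqrt2R/\phi$. The relations $w^*=y^*-d^*$, $\ t^*=u^*-2d^*$ and $y^*=\sigma w^*+u^*$ follow by substitution.

Since $I+N=\frac\gamma2(I+\gamma K)$ and $\sigma I+N=\frac\gamma2(\gamma K-I)$, we have

$$
t^*=-\tfrac2\gamma(I+N)d^*,\qquad u^*=-\tfrac2\gamma(\sigma I+N)d^*.
$$

Together with $N^2+S^2=\sigma I$ and $NS=SN$, this gives $Nt^*+Sc^*=u^*$ and $St^*-Nc^*=c^*$.

Finally, $\|u^*\|\le\|Kd^*\|$ because $K\succeq I$ and $0<\gamma<1$. By (8) we have $S^2\preceq\gamma^2K\preceq\gamma^2K^2$, so $\|c^*\|\le2\|Kd^*\|$.

## Appendix D: Proof of Lemma 3

The identities $N^2+S^2=\sigma I$ and $NS=SN$ imply

$$
\|\tilde u^{[k]}\|^2+\|\tilde c^{[k+1]}\|^2=\sigma\big(\|\tilde t^{[k-1]}\|^2+\|\tilde c^{[k]}\|^2\big). \tag{13}
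$$

In particular, $\|\tilde u^{[k]}\|\le\rho W_{k-1}$.

Apply (2) to $\tilde H$ at $y=\tilde y^{[k]}$, first with $y'=0$ and then with $y'=\tilde y^{[k-1]}$. This gives

$$
\begin{aligned}
V_k&\le\langle g^{[k]},\ \tilde y^{[k]}-g^{[k]}\rangle,\\
V_k-V_{k-1}&\le\langle g^{[k]},\ \tilde y^{[k]}-g^{[k]}-\tilde y^{[k-1]}+g^{[k-1]}\rangle.
\end{aligned}
$$

Add these with weights $\gamma$ and $\sigma$, and put $v=\tilde y^{[k]}-\sigma(\tilde y^{[k-1]}-g^{[k-1]})$. We obtain

$$
4V_k-4\sigma V_{k-1}\le4\langle g^{[k]},v-g^{[k]}\rangle=\|v\|^2-\|v-2g^{[k]}\|^2. \tag{14}
$$

Proposition 1 gives $\tilde d^{[k]}=g^{[k]}+\eta^{[k]}$. Hence (6) and (7) yield

$$
v=\tilde u^{[k]}-\sigma\eta^{[k-1]},\qquad \tilde t^{[k]}=(v-2g^{[k]})+\sigma\eta^{[k-1]}-2\eta^{[k]}.
$$

Using the triangle inequality, (14) and (13), we conclude that

$$
\begin{aligned}
W_k&\le\big(4V_k+\|v-2g^{[k]}\|^2+\|\tilde c^{[k+1]}\|^2\big)^{1/2}+3\bar\eta\\
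&\le\big(4\sigma V_{k-1}+\|v\|^2+\|\tilde c^{[k+1]}\|^2\big)^{1/2}+3\bar\eta\\
&\le\big(4\sigma V_{k-1}+\|\tilde u^{[k]}\|^2+\|\tilde c^{[k+1]}\|^2\big)^{1/2}+4\bar\eta=\rho W_{k-1}+4\bar\eta.
\end{aligned}
$$

## Appendix E: Proof of Theorem 1

Let $E_k=8\rho^kR/\phi+8\sqrt\kappa\,\bar\eta$. Since $1-\rho\ge\tau/2$, we have $\rho E_{k-1}+4\bar\eta\le E_k$.

**Step 1: the filter states.** Initially $y^{[0]}=u^{[0]}=c^{[1]}=0$. Thus $4V_0\le2\|x^*\|^2$, $\ \|g^{[0]}\|\le\|x^*\|$, and $\tilde t^{[0]}=-u^*-2g^{[0]}-2\eta^{[0]}$. By Lemma 2,

$$
W_0\le(\sqrt2+2)\|x^*\|+\|u^*\|+\|c^*\|+2\bar\eta\le E_0,
$$

and $\|\tilde u^{[0]}\|\le E_0$. Lemma 3 and induction give $W_k\le E_k$ and $\|\tilde u^{[k]}\|\le E_k$ for all $k$.

Since $g^{[k]}=\frac12(\tilde u^{[k]}-\tilde t^{[k]})-\eta^{[k]}$, we get $\|g^{[k]}\|\le\frac98E_k$. Therefore

$$
2\tilde H(\tilde y^{[k]})=2V_k+\|g^{[k]}\|^2\le\tfrac94E_k^2. \tag{15}
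$$

**Step 2: the distance to equilibrium.** Let $o^{[k]}=2\tilde y^{[k]}-\tilde u^{[k]}$, which by (7) also equals $2\tilde w^{[k]}-\tilde t^{[k]}$. For $k\ge1$, (6) gives

$$
o^{[k]}=\sigma o^{[k-1]}+(\sigma I+N)\tilde t^{[k-1]}+S\tilde c^{[k]}.
$$

Put $Z_k=\|K^{-1/2}o^{[k]}\|$. The Cauchy–Schwarz inequality in each block, together with (8), gives $Z_k\le\sigma Z_{k-1}+\rho\gamma W_{k-1}$.

We have $Z_0\le2\|x^*\|+\|u^*\|\le2E_0$ and $2\sigma+\rho\gamma=\rho\big(2-(1-\rho)^2\big)\le2\rho$. By induction $Z_k\le2E_k$, and hence

$$
\|K^{-1/2}\tilde y^{[k]}\|\le\tfrac12\big(Z_k+\|\tilde u^{[k]}\|\big)\le\tfrac32E_k. \tag{16}
$$

**Step 3: the look-ahead points.** By Proposition 1, $s^{[k]}-x^*=P_{\mathcal L}\tilde y^{[k]}$. From (16) and $\xi^2\le2$ we obtain

$$
\|s^{[k]}-x^*\|^2\le\tfrac{27}4\kappa E_k^2,\qquad \big\|(s^{[k]}-x^*,0)-\tilde y^{[k]}\big\|^2=(1+\xi^2)\|\tilde y_2^{[k]}\|^2\le\tfrac{27}4E_k^2. \tag{17}
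$$

Smoothness and $\frac12\|\nabla\tilde H\|^2\le\tilde H$ imply $\tilde H(y')\le2\tilde H(y)+\|y'-y\|^2$. So (15) and (17) give $\tilde H(s^{[k]}-x^*,0)\le9E_k^2$, and

$$
f(s^{[k]})-f(x^*)=\tfrac\mu2\|s^{[k]}-x^*\|^2+(L-\mu)\tilde H(s^{[k]}-x^*,0)\le13LE_k^2.
$$

**Step 4: the iterates.** We have $x^{[0]}=s^{[0]}$ and $x^{[k]}=(1-\nu)s^{[k]}+\nu x^{[k-1]}$, where $\nu=\beta/(1+\beta)\le(1-\tau)/2\le\rho/2$.

If $\rho\ge2/3$, then $\nu\le\frac34\sigma$. Convexity of $f$, the bound $\sigma E_{k-1}^2\le E_k^2$ and induction give $f(x^{[k]})-f(x^*)\le52LE_k^2$.

If $\rho<2/3$, then $\kappa<9$. The triangle inequality, (17) and induction give $\|x^{[k]}-x^*\|\le\sqrt{27\kappa}\,E_k$. Hence $f(x^{[k]})-f(x^*)\le122LE_k^2$.

Since $E_k=\frac8\phi(\rho^kR+6\sqrt{\kappa p}\,\Delta)$, both cases imply (9).

## Appendix F: Proof of Lemma 4

Every term defining $\psi_J$ vanishes at $\bar w$, so $\pi_J\in\partial\psi_J(\bar w)$. Since $\pi_J=-m\bar x=\bar x-\bar w$, we get $\nabla\Phi_J(\bar x)=-m\bar x$.

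*(i)* Put $w=x-\nabla\Phi_k(x)$, so that $x-w\in\partial\psi_k(w)$. The norm bound holds because $\psi_k$ is $2\Gamma$-Lipschitz.

The norm term of $\psi_k$ is inactive at the origin, where every affine term is at least $-\Gamma\|\bar w\|$. It is therefore differentiable wherever it is active. Consequently $x-w=\pi+\alpha w$ for some $\alpha\ge0$ and $\pi\in\operatorname{conv}\{0,\pi_0,\dots,\pi_k\}$. Taking $\nu=\alpha/(1+\alpha)$ proves (i), and shows that

$$
w=(1-\nu)(x-\pi). \tag{18}
$$

*(ii)* It suffices to prove $\psi_J(w)=\psi_k(w)$. Since $\psi_J\ge\psi_k$, the point $w$ is then the minimizer defining both $\Phi_J(x)$ and $\Phi_k(x)$.

If $\|x\|\ge B$, then $\|w\|\ge3\|\bar w\|$. Hence $2\Gamma(\|w\|-\|\bar w\|)\ge\Gamma(\|w\|+\|\bar w\|)$, and the norm term dominates every affine term of $\psi_J$.

Now suppose (10) holds. Since $m\le b$, we have $0\le\langle\pi,e_l\rangle\le b\varrho^l$ for all $l$. By (18), for $k\le j<J$,

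$$
\langle w-\bar w,e_j\rangle\ge\big(1+m-(1+A)b\big)\varrho^j-\delta,\qquad \langle w-\bar w,e_{j+\omega}\rangle\le(1+m)\varrho^{j+\omega}+\delta.
$$

The second bound is trivial when $e_{j+\omega}=0$. Subtracting, and using the definition of $\delta$, gives $\langle w-\bar w,e_j-e_{j+\omega}\rangle\ge0$. Since $b-m=b\varrho^\omega$, we also have

$$
\pi_j-\pi_{j+1}=b\varrho^{j+\omega}(e_j-e_{j+\omega}).
$$

Thus $\langle\pi_j,w-\bar w\rangle$ is nonincreasing for $k\le j\le J$, and $\psi_J(w)=\psi_k(w)$.

## Appendix G: Proof of Theorem 2

**Step 1: parameters and costs.** Choose $\varrho$ close enough to $\rho$, and then $J\ge T+2$ large enough, that

$$
\Big(\sum_{T<l<J}\varrho^{2l}\Big)^{1/2}\ge\tfrac34\rho^{T+1}\|\bar x\|. \tag{19}
$$

Choose $\zeta>0$ such that

$$
\zeta(B+5A\Gamma+\delta)\le\delta/2,\qquad 2\zeta\sqrt J\le\rho^{T+1}/4. \tag{20}
$$

Set $R_0=8\|\bar x\|/\delta$ and $p_0=J+2(T+1)(r+2)J/\zeta^2$. Rescaling the variable and $\Delta$ by a common factor, and the costs by its square, preserves Assumption 2 and the class of upgrade rules. We may therefore assume $\bar R=\|\bar x\|$, so that $4\sqrt p\,\Delta\le\delta/2$.

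Draw the orthonormal vectors $e_0,\dots,e_{J-1}$ uniformly at random. Give each legacy node the cost $\frac\mu2\|x\|^2+(L-\mu)\Phi_J(x)$. Give each upgraded node the same cost if $\omega=1$, and the cost $\frac\mu2\|x\|^2$ if $\omega=2$.

In both cases $f=\frac\mu2\|\cdot\|^2+\frac\mu m\Phi_J$, so Lemma 4 gives $x^*=\bar x$. Also $\|\nabla F_{\mathcal U}(x^*)\|\le\mu\bar R$, so $R\le2\bar R$.

**Step 2: an auxiliary run.** Consider the run that uses the same random bits, but in which $\Phi_J$ is replaced by $\Phi_k$ during iteration $k$, for $0\le k\le T$. Let $\mathcal F_k$ be generated by all random bits of the rule and of FTQAC, together with the vectors $e_l$ for $l<k+\omega-1$. In this run, $x^{[k]}$, $s^{[k]}$ and the evaluation points of iteration $k$ are $\mathcal F_k$-measurable.

If $\omega=2$, the costs of the upgraded nodes do not involve the $e_l$. Their FTQAC inputs in iteration $k$ are then $\mathcal F_k$-measurable as well. By (3) and (4),

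$$
s^{[k+1]}=v^{[k]}-A\nabla\Phi_k(s^{[k]})+\epsilon^{[k]},\qquad \|\epsilon^{[k]}\|\le4\sqrt p\,\Delta\le\delta/2, \tag{21}
$$

where $v^{[k]}$ is $\mathcal F_k$-measurable.

Let $\mathcal X_k$ consist of $x^{[k]}$ and $s^{[k]}$, together with the $r$ evaluation points of the upgraded nodes if $\omega=1$, or with $v^{[k]}$ if $\omega=2$. Let $\Omega$ be the event that

$$
|\langle x,e_l\rangle|\le\zeta\|x\|\qquad\text{for all }0\le k\le T,\quad x\in\mathcal X_k,\quad k+\omega-1\le l<J.
$$

Given $\mathcal F_k$, each such $e_l$ is uniform on the unit sphere of a subspace of dimension at least $p-J$. Hence $\mathbb E[\langle x,e_l\rangle^2\mid\mathcal F_k]\le\|x\|^2/(p-J)$. Markov's inequality and a union bound over at most $(T+1)(r+2)J$ conditions give $\Pr(\Omega)\ge1/2$.

**Step 3: the two runs agree on $\Omega$.** We check that Lemma 4(ii) applies at each point $x$ where $\Phi_k$ is evaluated in iteration $k<T$. We may assume $\|x\|<B$. Then $|\langle x,e_l\rangle|\le\zeta B\le\delta$ for all $l\ge k+\omega-1$. If $\omega=1$, this implies (10).

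If $\omega=2$, then $x=s^{[k]}$, and it remains to bound $\langle s^{[k]},e_k\rangle$. For $k=0$ this is zero. For $k\ge1$, Lemma 4(i) gives

$$
\nabla\Phi_{k-1}(s^{[k-1]})=\nu s^{[k-1]}+(1-\nu)\pi,\qquad \|\nu s^{[k-1]}\|\le3\Gamma.
$$

On $\Omega$, the $e_k$-coordinate of this gradient is therefore at most $3\Gamma\zeta+b\varrho^k$. By (21), $\|v^{[k-1]}\|\le B+2A\Gamma+\delta$. Using (21) again, and then (20),

$$
\langle s^{[k]},e_k\rangle\ge-Ab\varrho^k-\zeta(B+5A\Gamma+\delta)-\delta/2\ge-Ab\varrho^k-\delta.
$$

So (10) holds. By induction on $k$, the true and auxiliary runs have the same evaluations and transmissions in all iterations $k<T$. In particular, they produce the same $x^{[T]}$.

**Step 4: the remaining error.** Work on $\Omega$. If $\|x^{[T]}\|\ge2\bar R$, then $\|x^{[T]}-x^*\|\ge\bar R$. Otherwise, project onto the span of $\{e_l:T<l<J\}$. By (19) and (20),

$$
\|x^{[T]}-x^*\|\ge\tfrac34\rho^{T+1}\bar R-2\zeta\sqrt J\,\bar R\ge\tfrac12\rho^{T+1}\bar R.
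$$

In either case, strong convexity gives $f(x^{[T]})-f(x^*)\ge\frac\mu8\sigma^{T+1}\bar R^2$. This holds with probability at least $1/2$ over the $e_l$ and the random bits jointly. Hence it holds with probability at least $1/2$ for some fixed choice of the $e_l$.

## Appendix H: Proof of Proposition 2

Let $X=\kappa\Delta/4$ and $\Lambda(u)=\max\{0,X-|u-X|\}$. Each local cost is a sum, over the $p$ coordinates, of one scalar function. In the two instances, labelled $+$ and $-$, its derivative is

$$
2\mu u\pm\mu\Lambda(u)\ \ \text{at legacy nodes},\qquad 2\mu(u-X)-\frac{2\mu\theta X}{1-\theta}\ \ \text{at upgraded nodes}.
$$

All slopes lie in $[\mu,3\mu]$, so Assumption 2 holds.

Since $\beta=0$, we have $s^{[k]}=x^{[k]}\in\Delta\mathbb Z^p$. The quantized input of a legacy node is thus $x^{[k]}+q_\Delta(-\nabla f_i(x^{[k]})/L)$. The two legacy derivatives agree outside $(0,2X)$, and on $(0,2X)$ both take values in $(0,L\Delta)$. The quantized inputs are therefore the same in both instances. The upgraded costs are also the same, so $x^{[k]}$ has the same distribution in both.

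Each coordinate of $\nabla f$ equals $2\mu(u-X)\pm\theta\mu\Lambda(u)$, which vanishes at $u=X\mp\theta X/(2+\theta)$. The two minimizers are at distance at least $2\sqrt p\,\theta X/3$. By strong convexity, the mean of the two objective gaps at any point is at least

$$
\frac\mu2\,p\Big(\frac{\theta X}3\Big)^2=\frac{\theta^2\kappa Lp\Delta^2}{288}.
$$

Taking expectations proves the claim.
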